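# On the Obstructions to Positive Collusion-Free Teaching in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed neighborhoods of a planar graph can be taught without collusion using four positive examples each, and the wheel with four spokes shows that four may be necessary. We ask whether this wheel is merely one extremal example, or the reason for the bound.

We show that it is the reason, in two senses. First, every other connected planar graph can be taught with three positive examples. Second, the wheel is the case $a=2$ of the graph $M_a$ obtained from $K_{2a+1}$ by deleting a maximum matching, and these graphs govern the problem under any excluded minor. The graph $M_a$ requires $2a$ positive examples, while $2a$ suffice for every graph without an $M_{a+1}$ minor. This determines the largest positive non-clashing teaching dimension in every proper minor-closed class that contains the three-vertex path. The value is always even. It is four for projective-planar graphs, six for toroidal graphs, and $2\lfloor 2t/3\rfloor-2$ for $K_t$-minor-free graphs.

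## 1 Introduction

In machine teaching, a teacher who knows the target concept selects a few examples from which a learner must recover it. Without restrictions, the two could agree on a code and ignore what the examples mean. Goldman and Mathias (1996) excluded such collusion by requiring that further correct examples never lead the learner away from the target. Kirkpatrick et al. (2019) and Fallat et al. (2023) showed that the most economical model meeting this requirement is *non-clashing teaching*. We study its positive variant.

Let $\mathcal C$ be a finite family of sets, called concepts. A *positive teaching map* selects a set $T(C)\subseteq C$ for each $C\in\mathcal C$. Distinct concepts $C,C'$ *clash* if $T(C)\subseteq C'$ and $T(C')\subseteq C$. The *positive non-clashing teaching dimension* $\operatorname{NCTD}^+(\mathcal C)$ is the least $k$ for which there is a positive teaching map with no clashes and with all sets of size at most $k$.

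**Teaching in graphs.** The VC dimension does not bound $\operatorname{NCTD}^+$. Even with negative examples, the non-clashing teaching dimension can be quadratic in the VC dimension (Hanneke and Shaeiri, 2026; Benevides et al., 2026). Sharper bounds must therefore use the structure of the class, and graphs are a rich source of structured classes. Chalopin et al. (2024) and Ganian et al. (2025) considered balls in graphs. Bhore et al. (2026) turned to the class $\mathcal N_G=\{N[v]:v\in V(G)\}$ of closed neighborhoods. All graphs below are finite and simple, and we abbreviate $\operatorname{NCTD}^+(\mathcal N_G)$ to $\operatorname{NCTD}^+(G)$.

**The planar bound and the wheel.** Bhore et al. (2026) proved that $\operatorname{NCTD}^+(G)\le 7$ for planar $G$. Khazaliya and Kuske (2026) lowered this to four, with a bound of two for outerplanar graphs as an intermediate step. They showed that four is attained by the wheel with four spokes, whose hub must be taught with all four rim vertices.

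This example is small and fragile: attaching one pendant vertex anywhere already lowers its dimension. On the other hand, non-clashing teaching is a global constraint problem. For families of closed neighborhoods in planar graphs, it is NP-complete even with one example per concept (Khazaliya and Kuske, 2026). One might thus expect many unrelated graphs to attain the bound. This suggests the following question.

> *Is the wheel the only reason why a planar graph can need four positive examples? If so, what takes its place beyond planar graphs?*

**Our results.** For $a\ge1$, let $M_a=K_{1,2,\dots,2}$ be the graph obtained from $K_{2a+1}$ by deleting $a$ disjoint edges. Thus $M_1$ is the three-vertex path and $M_2$ is the wheel with four spokes.

We prove that every connected planar graph other than $M_2$ has $\operatorname{NCTD}^+\le3$, and that infinitely many attain three (Theorem 6). This parallels the theorem of Brooks (1941) on colorings.

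Beyond planarity, we prove that every graph without an $M_{a+1}$ minor has $\operatorname{NCTD}^+\le2a$ (Theorem 1). Since $\operatorname{NCTD}^+(M_a)=2a$, the graphs $M_a$ play the role for teaching that Hadwiger (1943) proposed for complete graphs in coloring. As a consequence, the largest dimension in a minor-closed class is attained by its largest graph $M_a$ (Corollary 5). The outerplanar and planar bounds of Khazaliya and Kuske follow from the cases $a=1$ and $a=2$, and our proofs do not use them. Finally, $M_a$ is also extremal among all graphs of its clique number (Proposition 7).

**Organization of the paper.** Section 2.1 treats excluded minors and develops the tools used throughout. Section 2.2 treats planar graphs, and Section 2.3 excluded cliques. Section 3 lists open questions.

## 2 Tight Upper Bounds

Two vertices are *twins* if their closed neighborhoods coincide. Every closed neighborhood contains both or neither of them. Hence a positive non-clashing map for the graph with one twin deleted also serves the original graph. As in Khazaliya and Kuske (2026), we therefore work with twin-free graphs.

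### 2.1 Graphs Excluding a Minor

**Theorem 1.** *Let $a\ge1$. If $G$ has no $M_{a+1}$ minor, then $\operatorname{NCTD}^+(G)\le2a$.*

The proof uses three lemmas. Lemma 2 reduces the construction of a teaching map to a condition at each vertex. Lemmas 3 and 4 produce a minor when this condition is in danger of failing.

Fix a budget $k\ge 2$. For a vertex $v$ and a set $S\subseteq N[v]$, a *rival* of $S$ (for $v$) is a vertex $u$ with
$$S\subseteq N[u]\qquad\text{and}\qquad N[v]\not\subseteq N[u].$$
Sets without rivals are the spanning sets used in positive preference-based teaching (Gao et al., 2017). We call $v$ *easy* if it has such a set of size at most $k$, and *hard* otherwise. We say that $v$ *dominates* $u$ if $N[u]\subsetneq N[v]$. A set $S\subseteq N[v]$ is *admissible* for $v$ if $|S|\le k$ and $v$ dominates none of its rivals.

Finally, $v$ is *flexible* if it has two admissible sets, possibly equal, such that each has at most one hard rival and no hard vertex is a rival of both. In particular, a single admissible set without hard rivals makes $v$ flexible.

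**Lemma 2.** *If $G$ is twin-free and every hard vertex is flexible, then $\operatorname{NCTD}^+(G)\le k$.*

*Proof.* Give each easy vertex a set of size at most $k$ without rivals. Give each hard vertex an admissible set without hard rivals, if it has one.

Every remaining vertex $v$ has two admissible sets, whose unique hard rivals $u$ and $u'$ are distinct. Offer $v$ the unordered pairs $\{v,u\}$ and $\{v,u'\}$. Each remaining vertex is offered two pairs, and each pair is offered to at most two vertices. By Hall's theorem, the remaining vertices can select distinct pairs. Give each of them the set corresponding to its pair.

Let $T(v)$ be the set given to $v$, and suppose that $N[u]$ and $N[v]$ clash. By symmetry, assume $N[v]\not\subseteq N[u]$. Then $u$ is a rival of $T(v)$. Hence $v$ is hard, and admissibility gives $N[u]\not\subseteq N[v]$. So $v$ is a rival of $T(u)$, and $u$ is hard as well. Both vertices must then have selected $\{u,v\}$, a contradiction. ∎

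A *near-clique model of order $n$* is a family of $n$ disjoint connected vertex sets, called *branch sets*, each adjacent to all the others with at most one exception. A near-clique model of order $2a+1$ yields an $M_a$ minor.

Let $X,Y\subseteq V(G)$, not necessarily disjoint, and let $\varphi:X\to Y$ be a bijection without fixed points such that
$$x\in N[y]\quad\text{for all }x\in X\text{ and }y\in Y\setminus\{\varphi(x)\}.\tag{1}$$
The arcs $x\to\varphi(x)$ partition $X\cup Y$ into directed cycles and directed paths. Each path runs from $X\setminus Y$ to $Y\setminus X$. Let $\ell(\varphi)$ be the total number of arcs on the paths.

**Lemma 3.** *Suppose that $\ell(\varphi)\notin\{0,2\}$, and list the paths in any order $P_1,\dots,P_r$. For each $i<r$, put the last vertex of $P_i$ and the first vertex of $P_{i+1}$ into one branch set. Make every other vertex of $X\cup Y$ a branch set by itself. The result is a near-clique model of order $|X|+1$.*

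*Proof.* Since $|X\cup Y|=|X|+r$, there are $|X|+1$ branch sets. The last vertex of $P_i$ is not the image of the first vertex of $P_{i+1}$, so these two vertices are adjacent by (1).

Write $\ell=\ell(\varphi)$. On the branch sets, the arcs form the original cycles and a single path $B_0\to B_1\to\dots\to B_\ell$. Every branch set except $B_\ell$ meets $X$, and every branch set except $B_0$ meets $Y$. By (1), distinct branch sets $B\ne B_\ell$ and $B'\ne B_0$ are adjacent unless $B\to B'$ is an arc.

Consequently, a nonadjacent pair is $\{B_0,B_1\}$, or $\{B_{\ell-1},B_\ell\}$, or a directed cycle of length two. As $\ell\neq2$, any two of these pairs are equal or disjoint. ∎

We obtain such bijections from the neighborhood of a hard vertex $v$. Let
$$A_v=\{u\in N(v):N[v]\not\subseteq N[u]\}.$$
Every rival for $v$ that lies in $N[v]$ belongs to $A_v$. Call $R\subseteq A_v$ *separating* if no $u\in A_v$ satisfies $R\subseteq N[u]$. The set $A_v$ itself is separating: for $u\in A_v$, any $z\in N[v]\setminus N[u]$ again lies in $A_v$.

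If $R$ is separating, then $R\cup\{v\}$ has no rival. Since $v$ is hard, we obtain the following.

> **(S)** Every separating set has at least $k$ vertices. A separating set of exactly $k$ vertices has a rival, and each of its rivals lies outside $N[v]$.

Let $R$ be an inclusion-minimal separating set. The *witnesses* of $x\in R$ are the vertices of
$$W_x=\{u\in A_v:R\setminus N[u]=\{x\}\}.$$
The sets $W_x$ are pairwise disjoint, and they are nonempty by minimality. Moreover, $W_x$ is exactly the set of rivals of $(R\setminus\{x\})\cup\{v\}$. In the language of Cockayne et al. (1980), $R$ is a minimal total dominating set of the complement of $G[A_v]$, and witnesses are private neighbors.

A *witness map* chooses $\varphi(x)\in W_x$ for every $x\in R$. For every $X\subseteq R$, its restriction $\varphi|_X:X\to\varphi(X)$ is a bijection without fixed points satisfying (1).

If $x$, $\varphi(x)$ and $\varphi(\varphi(x))$ all lie in $R$, then $\varphi(\varphi(x))=x$. Indeed, $\varphi(\varphi(x))$ lies outside $N[\varphi(x)]$, and $x$ is the only vertex of $R$ that does. This gives a second observation.

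> **(W)** Every cycle of $\varphi|_X$ has two arcs, and every path has at most two. In particular, $\ell(\varphi|_X)\equiv|X|\pmod2$.

The next lemma uses the hardness of $v$ a second time, now for a set of witnesses.

**Lemma 4.** *Let $v$ be hard, let $R$ be a separating set of size $k$, and let $w$ be a rival of $R$. Let $\varphi$ be a witness map with $\ell(\varphi)\ge3$. Then $\varphi(R)\subseteq N(w)$, or $G-v$ contains a near-clique model of order $k+2$ all of whose branch sets meet $N(v)$.*

*Proof.* By (S), $R$ is minimal and $w\notin N[v]$. Put $U=\varphi(R)$, and suppose that $U\not\subseteq N(w)$.

Since $|U|=k$ and $v$ is hard, $U$ has a rival $c$. Clearly $c\notin\{v,w\}$. Also $c\notin R$, because $\varphi(x)\notin N[x]$ for every $x\in R$. Extend $\varphi$ to a bijection $R\cup\{c\}\to U\cup\{w\}$ by sending $c$ to $w$. Condition (1) still holds, since $R\subseteq N[w]$ and $U\subseteq N[c]$. The new arc is the last arc of a path, so the paths now have at least four arcs in total.

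By (W), there were at least two paths before the extension. If $c\notin U$, then $c\to w$ is a new path, and we list it between two old paths. If $c\in U$, then $c\to w$ prolongs an old path, and we list that path first. In both cases, Lemma 3 gives a model of order $k+2$ in which every branch set meets $R\cup U\subseteq N(v)$. ∎

*Proof of Theorem 1.* Assume that $G$ is twin-free, and set $k=2a$. Then $G$ has no near-clique model of order $k+3$. By Lemma 2, it suffices to show that every hard vertex $v$ is flexible.

Let $R$ be a minimal separating set for $v$. Suppose that $|R|>k$, and restrict a witness map to $k+1$ vertices of $R$. By (W), its paths have an odd number of arcs. Lemma 3 then gives a model of order $k+2$ inside $N(v)$, and adding $\{v\}$ yields a contradiction. By (S), we conclude that $|R|=k$ and that $R$ has a rival $w\notin N[v]$.

**Case 1: $a\ge2$.** Choose a witness map $\varphi$ with $\varphi(x)\notin R$ whenever $W_x\not\subseteq R$.

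Suppose that $\ell(\varphi)\ge3$. If $\varphi(R)\subseteq N(w)$, then Lemma 3 gives a model of order $k+1$ inside $N(v)\cap N(w)$, and we add $\{v\}$ and $\{w\}$. Otherwise, we add $\{v\}$ to the model of Lemma 4. Either way we obtain a model of order $k+3$, which is impossible.

Hence $\ell(\varphi)\le2<k$, so $\varphi$ has a cycle $x\to x'\to x$. By the choice of $\varphi$, both $W_x$ and $W_{x'}$ are contained in $R$. Since $x\in W_{x'}$, the only vertex of $R$ outside $N[x]$ is $x'$. Thus $W_x=\{x'\}$, and symmetrically $W_{x'}=\{x\}$.

Both $x$ and $x'$ are adjacent to $w$, so $v$ dominates neither. The sets $(R\setminus\{x\})\cup\{v\}$ and $(R\setminus\{x'\})\cup\{v\}$ show that $v$ is flexible.

**Case 2: $a=1$.** Here the excluded minor is the wheel $M_2$. We first show that, for every hard vertex $v$, the graph $H_v=G[A_v]$ is disconnected and its components have at most two vertices.

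If $H_v$ were connected, the two vertices of $R$ would be at distance at least three in it. A shortest path between them, together with $w$, would form a cycle in $G-v$ through at least four neighbors of $v$. This gives an $M_2$ minor, so $H_v$ is disconnected.

Any two vertices in different components of $H_v$ form a separating set. By (S), they have a common neighbor outside $N[v]$. Suppose that a component contains a path $xx'x''$, and take $y$ in another component. Let $p$ and $p''$ be such common neighbors for $\{x,y\}$ and $\{x'',y\}$. Then $\{x\},\{x'\},\{x''\},\{y,p,p''\}$ form the rim of an $M_2$ minor with hub $v$. This proves the claim about the components.

We have also seen that every vertex of $A_v$ has a neighbor outside $N[v]$. Thus hard vertices dominate no vertex. For $x\in A_v$, the set $\{v,x\}$ is therefore admissible, and its rivals form the component of $x$ in $H_v$. It remains to show that no component $\{x,x'\}$ consists of two hard vertices.

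Suppose that one does. There are no twins and no dominations among $v,x,x'$, so $\{v,x'\}$ is a component of $H_x$. Take $y\in A_v\setminus\{x,x'\}$. Outside $N[v]$, choose a common neighbor $p$ of $x,y$ and a common neighbor $p'$ of $x',y$.

Since $v\notin N[p]$, we have $p\in A_x\setminus\{v,x'\}$. So $p$ and $x'$ lie in different components of $H_x$. It follows that $p\ne p'$, and that $p$ and $x'$ have a common neighbor $z\notin N[x]$. Moreover, $z\ne y$, because $y$ is not adjacent to $x'$. The connected set $\{x',p',z\}$ is thus disjoint from the cycle $vxpy$ and adjacent to all four of its vertices. This is an $M_2$ minor, a contradiction. ∎

The graph $M_a$ shows that Theorem 1 is tight. Let $h$ be its universal vertex. For each $x\ne h$, the set $V(M_a)\setminus\{x\}$ is a closed neighborhood. It clashes with $N[h]=V(M_a)$ unless $x$ is in the teaching set of $N[h]$. Hence $\operatorname{NCTD}^+(M_a)=2a$. This is an instance of the dominance bound of Kirkpatrick et al. (2019).

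**Corollary 5.** *Let $\mathcal G$ be a proper minor-closed class containing the three-vertex path. Then*
$$\max_{G\in\mathcal G}\operatorname{NCTD}^+(G)=2\max\{a:M_a\in\mathcal G\}.$$
*In particular, the maximum takes the following values.*

| Class | Largest $\operatorname{NCTD}^+$ |
|---|---|
| $K_t$-minor-free graphs, $t\ge3$ | $2\lfloor 2t/3\rfloor-2$ |
| Graphs of treewidth at most $t$, $t\ge1$ | $2\lceil t/2\rceil$ |
| Projective-planar graphs | $4$ |
| Toroidal graphs | $6$ |
| Graphs on a surface of Euler genus $g$ | $\sqrt{6g}+O(1)$ |

*Proof.* Since $M_a$ contains $K_{a+1}$, there is a largest $a$ with $M_a\in\mathcal G$. No member of $\mathcal G$ has an $M_{a+1}$ minor, so Theorem 1 gives the formula. The table follows from standard properties of $M_a$.

In a clique minor of $M_a$, the one-vertex branch sets form a clique, so there are at most $a+1$ of them. Hence there are at most $a+1+\lfloor a/2\rfloor$ branch sets in all. This number is attained by taking a maximum clique and grouping the other $a$ vertices in twos. Therefore $M_a$ is $K_t$-minor-free exactly when $a\le\lfloor2t/3\rfloor-1$.

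The graph $M_a$ is not complete, has $2a+1$ vertices, and has minimum degree $2a-1$. Its treewidth is therefore $2a-1$.

Finally, $M_a$ has $2a^2$ edges. If it embeds in a surface of Euler genus $g$, then Euler's formula gives $2a\le3+\sqrt{6g+3}$. Conversely, $M_a\subseteq K_{2a+1}$, and $K_n$ embeds whenever $(n-3)(n-4)\le6g$, except for $K_7$ in the Klein bottle (Ringel, 1974). This gives the last two rows. For the projective plane, $M_2$ is planar, while $M_3=K_{1,2,2,2}$ does not embed (Glover et al., 1979). ∎

### 2.2 Planar Graphs

We now show that, among connected planar graphs, only the wheel attains the bound of four.

**Theorem 6.** *If $G$ is a connected planar graph other than $M_2$, then $\operatorname{NCTD}^+(G)\le3$.*

Besides the absence of $K_5$ and $K_{3,3}$ minors, we use two consequences of planarity. The first also underlies the earlier planar bounds.

> **(P1)** Any three vertices have at most two common neighbors.
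>
> **(P2)** No minor has six vertices and thirteen edges. In particular, $G-v$ has no near-clique model of order five all of whose branch sets meet $N(v)$.

*Proof of Theorem 6.* Adding a twin of any vertex to $M_2$ creates a $K_{3,3}$. So deleting twins from $G$ never produces $M_2$, and we may assume that $G$ is twin-free.

Suppose first that $G$ is the octahedron $K_{2,2,2}$. Label its vertices by $\mathbb Z_6$ so that $i$ is opposite to $i+3$, and set $T(i)=\{i,i+4,i+5\}$. This set is contained in none of $N[i+1]$, $N[i+2]$, $N[i+3]$, so there is no clash.

From now on, $G$ is not the octahedron. Set $k=3$ and let $v$ be hard. By Lemma 2, it suffices to show that $v$ is flexible.

**Vertices with a separating triple.** Suppose that $R\subseteq A_v$ is separating and $|R|=3$. By (S), $R$ is minimal and has a rival $w\notin N[v]$. No vertex of $R$ is adjacent to both others, so $R$ induces at most one edge.

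No witness map $\varphi$ has a cycle, since the third vertex of $R$ would be adjacent to both vertices of that cycle. Thus $\ell(\varphi)=3$ for every $\varphi$. By Lemma 4 and (P2), every witness is adjacent to $w$. Hence $(R\setminus\{z\})\cup\{v\}$ is admissible for each $z\in R$.

Write $R=\{x,y,z\}$ with $x$ and $y$ nonadjacent; there are at least two such choices of $z$. Then $W_z$ is disjoint from $R$. If it contained two vertices $u,u'$, the sets $\{u\},\{u'\},\{w,z\}$ and $\{v\},\{x\},\{y\}$ would form a $K_{3,3}$ minor. So $|W_z|=1$ for two choices of $z$, and $v$ is flexible.

**The neighborhood of any other hard vertex.** Now suppose that $v$ has no separating triple. We show that $N(v)$ induces a four-cycle.

Take four vertices $X$ of a minimal separating set, and a witness map $\varphi$. By (W), $\ell(\varphi|_X)\in\{0,2,4\}$. The value four contradicts Lemma 3 and (P2). If the value is two, then $\varphi|_X$ has a cycle $x\to x'\to x$. The other two vertices of $X$ and the last vertex of a path are then three common neighbors of $v,x,x'$, contradicting (P1). So the value is zero, and $X$ induces a four-cycle $xyx'y'$.

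Suppose that there is a vertex $z\in N(v)\setminus X$. By (P1), the only common neighbors of $x,x'$ in $N(v)$ are $y,y'$, and vice versa. In particular, $z\in A_v$. As $\{x,x',z\}$ is not separating, $z$ is adjacent to $y$ or $y'$. Likewise, it is adjacent to $x$ or $x'$. We may assume that $z$ is adjacent to $x$ and $y$, and hence to neither $x'$ nor $y'$.

As $\{x',y',z\}$ is not separating, it lies in $N[c]$ for some $c\in A_v$. The known nonadjacencies give $c\notin X\cup\{z\}$. The connected set $\{z,c\}$ is then adjacent to all four vertices of $X$, contradicting (P2). Hence $N(v)=X$.

**Hard vertices of degree four.** For $p\in X$, let $S_p$ consist of $p$ and its two neighbors on the cycle. The only rival of $S_p$ in $N[v]$ is $p$. We distinguish three cases.

*Case 1: no vertex outside $N[v]$ has three or more neighbors in $X$.* Then $p$ is the only rival of $S_p$, and $S_p$ is admissible whenever $p$ has a neighbor outside $N[v]$. Since $G$ is connected and is not $M_2$, some $p\in X$ has such a neighbor $z$. If two vertices of $X$ have one, then $v$ is flexible. Otherwise $N[v]\cap N[z]=\{p\}$, so the set $\{v,z\}$ shows that $p$ is easy. Then $S_p$ has no hard rival, and again $v$ is flexible.

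*Case 2: some $w\notin N[v]$ has exactly three neighbors in $X$.* Say that they are $x,y,x'$. No vertex $w'\notin N[v]$ is adjacent to both $y$ and $y'$. Otherwise $w'\ne w$, and $\{v\},\{x,w\},\{x'\},\{y,w'\},\{y'\}$ would form a $K_5$ minor. Hence the only rival of $S_x$ is $x$, and the only rival of $S_{x'}$ is $x'$. Both are adjacent to $w$, so $v$ is flexible.

*Case 3: some $w\notin N[v]$ is adjacent to all of $X$.* Then $O=N[v]\cup\{w\}$ induces an octahedron. Write $\bar u$ for the vertex opposite to $u$ in $O$. Since $G$ is connected and is not the octahedron, some $p\in O\setminus\{v\}$ has a neighbor $z\notin O$.

We claim that $p$ is easy. Let $D$ be the component of $G-O$ containing $z$. By (P2), $D$ is not adjacent to two opposite vertices of $O$. So $D$ is not adjacent to $\bar p$, and we can choose $q$ and $r$, one from each of the other two opposite pairs, that are not adjacent to $D$. Suppose that $\{z,q,r\}\subseteq N[u]$. Then $u\notin D$ because of $q$, so $u$ is a vertex of $O$ adjacent to $z$. This excludes $\bar p,q,r$. The vertices $\bar q$ and $\bar r$ are excluded by $q$ and $r$. Thus $u=p$, and the set $\{z,q,r\}\subseteq N[p]$ proves the claim.

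For $u\in O\setminus\{v,p\}$, consider the triple $S=O\setminus\{\bar v,\bar p,\bar u\}\subseteq N[v]$. Its rivals in $O$ are $p$ and $u$. It has no rival outside $O$. This is clear if $v\in S$, and otherwise it follows from (P1), as $v$ and $w$ are then common neighbors of $S$.

Both $N[p]$ and $N[u]$ contain $w$, so $S$ is admissible. Its only possible hard rival is $u$. Two different choices of $u$ show that $v$ is flexible. ∎

Infinitely many connected planar graphs attain the bound of Theorem 6. Attach a path of any positive length to a rim vertex of $M_2$. The closed neighborhoods of the other three rim vertices each omit exactly one vertex from that of the hub. The three omitted vertices are distinct, so the hub needs three examples.

Theorem 6 also settles the decision problem for $k\ge3$. Let $\mathcal N$ be any family of closed neighborhoods of a planar graph. Nonempty positive teaching sets from different components never clash. Moreover, a family of at most four concepts needs at most three positive examples, one against each other concept. Hence $\operatorname{NCTD}^+(\mathcal N)\le 3$, unless $\mathcal N$ contains all five neighborhoods of a component isomorphic to $M_2$, in which case $\operatorname{NCTD}^+(\mathcal N)=4$.

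### 2.3 Graphs Excluding a Clique

The graph $M_a$ has clique number $a+1$. It remains extremal when larger cliques are excluded only as subgraphs.

**Proposition 7.** *Let $a\ge1$. If $G$ has clique number at most $a+1$, then $\operatorname{NCTD}^+(G)\le2a$.*

*Proof.* Assume that $G$ is twin-free, set $k=2a$, and let $v$ be hard. The set $N[v]$ has no rival, so $v$ has at least two neighbors. By Lemma 2, it suffices to find, for each neighbor $u$, an admissible set with no rival other than $u$.

Let $K$ be a maximal clique containing $v$ and $u$. For each $x\in K\cap A_v$, choose $z_x\in N[v]\setminus N[x]$. Let $S$ consist of $K$ and all the chosen vertices. Only vertices of $K$ have all of $K$ in their closed neighborhood, so $S$ has no rival. Since $v$ is hard and $|S|\le 2|K|-1\le2a+1$, we have $|S|=2a+1$ and $K\setminus\{v\}\subseteq A_v$.

If $v$ dominated $u$, every closed neighborhood containing $u$ would contain $v$. Then $S\setminus\{v\}$ would have no rival, contradicting hardness. So $S\setminus\{z_u\}$, whose only possible rival is $u$, is admissible. ∎

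## 3 Conclusion

The wheel with four spokes is the only connected planar graph that needs four positive examples. Its relatives $M_a$ determine the worst case in every proper minor-closed class containing the three-vertex path.

For families of closed neighborhoods in planar graphs, deciding whether $\operatorname{NCTD}^+\le k$ is NP-complete for $k=1$ (Khazaliya and Kuske, 2026). For $k\ge3$, we have shown that it amounts to inspecting the components. The case $k=2$ remains open. It would also be interesting to know whether a single sequence of graphs plays the role of $M_a$ when negative examples are allowed.

## References

- F. Benevides, A. da Cunha, A. Ibiapina, and R. F. Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.
- S. Bhore, L. Khazaliya, and F. Mc Inerney. Non-clashing teaching in graphs: algorithms, complexity, and bounds. *ICLR*, 2026. arXiv:2602.00657.
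- R. L. Brooks. On colouring the nodes of a network. *Proc. Cambridge Philos. Soc.* 37, 1941.
- J. Chalopin, V. Chepoi, F. Mc Inerney, and S. Ratel. Non-clashing teaching maps for balls in graphs. *COLT*, 2024.
- E. J. Cockayne, R. M. Dawes, and S. T. Hedetniemi. Total domination in graphs. *Networks* 10, 1980.
- S. Fallat, D. Kirkpatrick, H. U. Simon, A. Soltani, and S. Zilles. On batch teaching without collusion. *J. Mach. Learn. Res.* 24, 2023.
- R. Ganian, L. Khazaliya, F. Mc Inerney, and M. Rocton. The computational complexity of positive non-clashing teaching in graphs. *ICLR*, 2025.
- Z. Gao, C. Ries, H. U. Simon, and S. Zilles. Preference-based teaching. *J. Mach. Learn. Res.* 18, 2017.
- H. H. Glover, J. P. Huneke, and C. S. Wang. 103 graphs that are irreducible for the projective plane. *J. Combin. Theory Ser. B* 27, 1979.
- S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *J. Comput. Syst. Sci.* 52, 1996.
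- H. Hadwiger. Über eine Klassifikation der Streckenkomplexe. *Vierteljschr. Naturforsch. Ges. Zürich* 88, 1943.
- S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.
- L. Khazaliya and C. Kuske. On collusion-free teaching in planar graphs. arXiv:2610.18714, 2026.
- D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.
- G. Ringel. *Map Color Theorem*. Springer, 1974.
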